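\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\begin{document}

\title{Recovering Polyhedral Ambiguity from a Single Exercise Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drift ambiguity, pessimism and impatience can lead to the same stopping rule. We give conditions under which, with two or more factors, one exercise boundary tells them apart. Let the payoff and the nondegenerate diffusion be smooth and let the density generators range over a polytope, as under $\kappa$-ignorance. At a regular boundary point where the worst case switches transversally along an edge, the boundary has a singularity of type $s^2\log(1/|s|)$ with explicit coefficients. Given the payoff and the volatility, these singularities determine the polytope up to translation, whatever the smooth drift, discount rate and utility function. This requires that every direction of the payoff gradient occurs at a regular transversal point and, with three or more factors, a curvature condition on the payoff. For an explicit payoff we verify these hypotheses for all constant coefficient models within given bounds, and its exercise region then determines both a full-dimensional polytope of drifts and the discount rate.
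\end{abstract}

\section{Introduction}

An investor who exercises an option early may be averse to ambiguity. She may also be an ordinary expected utility maximizer who is pessimistic or impatient. These explanations are hard to separate, because a maxmin policy is typically optimal against its own worst case prior, and because the loss caused by that prior can be rewritten as additional discounting. Our objective is to find out when the optimal policy of a single stopping problem reveals that ambiguity is present, and when it reveals the set of priors itself.

The multiple priors model is due to \citet{GS}, and its continuous time recursive version to \citet{CE}. \citet{NO} applied it to irreversible investment, \citet{Ri} and \citet{CR} developed the general stopping theory, and \citet{Ch} solved the problem for linear diffusions. \citet{AC19} treated homogeneous payoffs of two geometric Brownian motions. They found that the two density generators switch at separate states and that ambiguity enters the effective discount rate, and they asked what happens for general payoffs and diffusions. Further problems that reduce to one dimension were solved in \citet{AC21}. An observational equivalence between robustness and discounting had been found by \citet{HST} in a permanent income model. In the opposite direction, the set of priors is determined by the entire preference relation \citep{GS} or by the entire dynamic valuation rule \citep{PCP}. In static portfolio choice, ambiguity shows up through kinks in preferences (\citealp{DW}; \citealp{ACGK}). \citet{KS} study a different inverse stopping problem, in which the payoff is adjusted to implement a given rule.

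We consider general smooth payoffs and diffusions with $d\geq2$ factors. The observer knows the payoff and the volatility, and sees one exercise boundary but no values. We work at boundary points that are \emph{regular} (the boundary is Lipschitz and delay is strictly costly) and \emph{transversal} (the direction of the payoff gradient varies nondegenerately along the boundary). Our findings are the following.
\begin{enumerate}
\item If the density generators range over a polytope, the boundary has infinite curvature at each such point where the worst case switches along an edge. We compute the singularity in Theorem \ref{t:sing}.
\item The singularities determine the polytope up to translation, provided that all directions occur at such points and, for $d\geq3$, the payoff satisfies a curvature condition (Theorems \ref{t:local} and \ref{t:global}). The drift, the discount rate and the utility function may be unknown smooth functions. The translation cannot be recovered, since it can be absorbed in the drift.
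\item Let the set of generators be any compact convex set containing the origin, let the payoff be positive, and let all boundary points be regular and transversal. Then a smooth discount rate can replace ambiguity, keeping the boundary regular, if and only if the support function of the set is smooth in the directions that occur (Theorem \ref{t:smooth}).
\item For the payoff $\exp(-|x|^m)$ and constant coefficients, with $m$ large in terms of a priori bounds, no hypothesis on the boundary is needed. The exercise region determines a full-dimensional polytope of drifts and the discount rate (Theorem \ref{t:target}).
\end{enumerate}
We are not aware of an earlier description of this singularity, or of an earlier identification of ambiguity from one exercise boundary.

We rely on the regularity theory of \citet{Ca77}, in the form given by \citet{FGS}, and on the hodograph transform of \citet{KN}. In that theory smooth data give smooth regular boundaries. The closest loss of smoothness known to us is in \citet{FKR}, where the free boundary for the $p$-Laplacian can have a corner at a critical point of the obstacle. Two devices come from inverse problems: testing against decaying harmonic exponentials, as in \citet{BPS}, and differentiating in a direction in which an unknown source is constant, as in \citet{Is}.

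Section 2 sets up the problem. Section 3 contains the general theorems, Section 4 applies them to examples, and Section 5 lists what remains open.

\section{Underlying Dynamics and Problem Setting}

Let $d\geq 2$ and let the factors follow, under the reference measure,
$$
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\R^d,
$$
where $W$ is a $d$-dimensional Brownian motion. We assume that $\mu$, $\sigma$, $\sigma^{-1}$ and the payoff $F\geq0$ are bounded together with all their derivatives, and that the discount rate $r(x)$ is smooth with $\inf r>0$. Smooth always means $C^\infty$, and $a=\sigma\sigma^T$. Geometric Brownian motions correspond to constant coefficients in logarithmic prices.

Let $\Theta\subset\R^d$ be nonempty, compact and convex, with support function $H(\zeta)=\max_{\theta\in\Theta}\theta\cdot\zeta$. The support function of another set $E$ is written $H_E$. Each progressively measurable $\Theta$-valued density generator $\theta$ defines a prior $\mathbb{Q}^\theta$ on path space, equivalent to the reference measure on finite horizons, under which the drift is $\mu-\sigma\theta$. The case $\Theta=[-\kappa,\kappa]^d$ is $\kappa$-ignorance. The value of the stopping problem is
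\begin{equation}\label{value}
V(x)=\sup_\tau\inf_\theta\mathbb{E}_x^{\mathbb{Q}^\theta}\left[e^{-\int_0^\tau r(X_s)ds}F(X_\tau)\mathbf{1}_{\tau<\infty}\right].
\end{equation}
It is standard that $V\in W^{2,q}_{loc}$ for all $q<\infty$ and that, almost everywhere,
\begin{equation}\label{bellman}
\max\left\{\tfrac12\tr(aD^2V)+\psi(x,V,\nabla V)-H(\sigma^T\nabla V),\;F-V\right\}=0,
\end{equation}
where $\psi=\mu\cdot\nabla V-rV$. Moreover, $V$ is the smallest bounded function of this class for which the left side is nonpositive. These facts follow from penalization and the It\^o--Krylov formula; see \citet[Chapter 4]{BL} and \citet{CR}.

We want our conclusions to be independent of $\psi$. We therefore keep $\sigma$ and $F$ fixed and call $(\Theta,\psi,V)$ a \emph{model} if $\psi$ is any smooth function and $V\in\bigcap_qW^{2,q}_{loc}$ solves \eqref{bellman}. This allows smooth running rewards. It also allows a smooth utility function $U$ with $U'>0$: if the payoff is $U(F)$, the certainty equivalent of the value solves \eqref{bellman} with obstacle $F$ and
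$$
\psi=\mu\cdot\nabla V-r\frac{U(V)}{U'(V)}+\frac{U''(V)}{2U'(V)}|\sigma^T\nabla V|^2 .
$$
Statements about a single point use \eqref{bellman} and the smoothness of the data only near that point. Objects belonging to a second model carry a tilde.

Write $C=\{V>F\}$ for the continuation region and $\Gamma=\{V=F\}$ for the exercise region. Define
$$
p=\sigma^T\nabla F,\qquad c=H(p)-\tfrac12\tr(aD^2F)-\psi(x,F,\nabla F).
$$
We call $p$ the \emph{exposure} of the payoff and $c$ the \emph{cost of delay}. Since $\nabla V=\nabla F$ on $\Gamma$, the worst case generators at $x\in\partial C$ form the face
$$
E(x)=\{\theta\in\Theta:\theta\cdot p(x)=H(p(x))\},
$$
which is said to be exposed by $p(x)$.

A point $x_0\in\partial C$ is \emph{regular} if $c(x_0)>0$ and $C$ is, near $x_0$, the region above a Lipschitz graph. Some condition like $c>0$ is indispensable. Any closed set is the zero set of a smooth $u\geq0$, and $V=F+u$ solves \eqref{bellman} with $\Theta=\{0\}$ and $\psi(x)=-\frac12\tr(aD^2V)(x)$. So an indifferent decision maker can be given any exercise region.

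\begin{lemma}\label{l:reg}
Near a regular point, $\partial C$ is a $C^{1,\beta}$ hypersurface for some $\beta>0$, and $u=V-F$ is $C^{2,\beta}$ on $\overline C$. If $n$ is the unit normal pointing into $C$, then
\begin{equation}\label{hess}
D^2u=\frac{2c}{n^Tan}\,nn^T\quad\text{on }\partial C.
\end{equation}
\end{lemma}

\begin{proof}
The function $u\geq0$ has a H\"older continuous gradient, which vanishes on $\Gamma$, and $D^2u=0$ almost everywhere on $\Gamma$. Hence $\dv(a\nabla u)=f\mathbf{1}_{\{u>0\}}$, where $f$ is H\"older continuous and equals $2c$ on $\Gamma$. Near $x_0$ this is an obstacle problem with Lipschitz coefficients and a positive H\"older right side. By \citet[Theorem 1.1 and Section 4]{FGS}, either the quadratic blow-up of $u$ at $x_0$ is a nonzero polynomial, or $\partial C$ is $C^{1,\beta}$ near $x_0$. The first case is impossible because $u$ vanishes on an open cone with vertex $x_0$.

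Each $\partial_iu$ vanishes on $\partial C$ and solves $\dv(a\nabla\partial_iu)=\partial_if-\dv((\partial_ia)\nabla u)$ in $C$. It is therefore $C^{1,\beta}$ up to the boundary \citep[Corollary 8.36]{GT}. Since $\nabla u=0$ on $\partial C$, the Hessian there is a multiple of $nn^T$, and the equation gives the multiple.
\end{proof}

Lemma \ref{l:reg} provides a tangent plane. We call a regular point \emph{transversal} if $p(x_0)\neq0$ and the map $p/|p|$ from $\partial C$ to the unit sphere has an invertible differential at $x_0$. This can be checked from $\partial C$, $\sigma$ and $F$ alone.

\section{Optimal Timing Policy and Identification}

Fix a regular point $x_0$. After an affine change of the state and an orthogonal change of the Brownian motion, we may assume that $x_0=0$, $\sigma(0)=I$, and locally
$$
C=\{x_d>\gamma(x')\},\qquad \gamma(0)=0,\quad\nabla\gamma(0)=0,
$$
where $x=(x',x_d)$. These \emph{normal coordinates} depend only on $\partial C$ and $\sigma$. In them we abbreviate $c=c(0)$, $p_0=p(0)$, $E=E(0)$ and $n=(0,\dots,0,1)^T$, and put
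$$
M=Dp(0)+2c\,nn^T .
$$
We first move the problem to a half-ball in $\{y_d\geq0\}$.

\begin{lemma}\label{l:flat}
On a small half-ball there is a function $z\in\bigcap_qW^{3,q}$, vanishing at $0$ together with its first and second derivatives, such that
\begin{gather}
z(y',0)=0,\qquad \partial_dz(y',0)=\gamma(y'),\label{cauchy}\\
\Delta z=\Phi(y,z,\nabla z,D^2z)-c^{-1}H(P),\label{flat}
\end{gather}
where
\begin{equation}\label{P}
P=p(x)+2c\,\sigma(x)^T(-\nabla'z,\,y_d),\qquad x=(y',\,y_d+\partial_dz).
\end{equation}
The function $\Phi$ is smooth. Its derivatives in the matrix argument $Q$ satisfy $\Phi_Q(0)=0$, and $\Phi_{QQ}(0)$ is the same in all models. Furthermore,
\begin{equation}\label{lead}
\Delta z=(\text{affine function of }y)-c^{-1}H_E(My)+o(|y|).
\end{equation}
If $\Theta$ is a polytope, the remainder is $O(|y|^{1+\alpha})$ for every $\alpha<1$.
\end{lemma}

\begin{proof}
Let $\bar u=(V-F)/(2c)$, so that $D^2\bar u(0)=nn^T$ by \eqref{hess}. Then $y=(x',\partial_d\bar u)$ is a $C^{1,\beta}$ diffeomorphism from a neighborhood of $0$ in $\overline C$ to a neighborhood of $0$ in $\{y_d\geq0\}$. Put $z=x_dy_d-\bar u-\frac12y_d^2$. Differentiation gives
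$$
x_d=y_d+\partial_dz,\qquad\nabla\bar u=(-\nabla'z,y_d),\qquad \bar u=\tfrac12y_d^2+y_d\partial_dz-z .
$$
Thus $z\in C^{2,\beta}$, \eqref{cauchy} holds, and $P=\sigma^T\nabla V$. Also $D^2\bar u=N(D^2z)$, where for $i,j<d$
$$
N_{dd}=\frac1{1+Q_{dd}},\qquad N_{id}=-\frac{Q_{id}}{1+Q_{dd}},\qquad N_{ij}=-Q_{ij}+\frac{Q_{id}Q_{jd}}{1+Q_{dd}} .
$$
In particular $D^2z(0)=0$. The equation for $V$ in $C$ becomes \eqref{flat} with
$$
\Phi=\tr(a(x)N(Q))+\tr Q+c^{-1}\left(\tfrac12\tr(aD^2F)(x)+\psi(x,V,\nabla V)\right).
$$
The claims about $\Phi$ follow from $a(0)=I$ and $N(Q)=nn^T-Q+O(|Q|^2)$.

The functions $z$, $\nabla z$ and $H(P)$ are Lipschitz. So the tangential difference quotients of $z$ solve linear elliptic equations with uniformly H\"older coefficients, uniformly bounded right sides, and zero data on $\{y_d=0\}$. The $W^{2,q}$ estimate gives $\nabla'z\in W^{2,q}$. Solving \eqref{flat} for $\partial_d^2z$ then gives $z\in W^{3,q}$.

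Consequently $D^2z=O(|y|^{\alpha})$ and $\nabla z=O(|y|^{1+\alpha})$ for every $\alpha<1$. As $\Phi_Q(0)=0$, the term $\Phi$ is affine in $y$ up to $O(|y|^{2\alpha})$. Likewise $P=p_0+My+O(|y|^{1+\alpha})$. Finally, $H(p_0+\zeta)=H(p_0)+H_E(\zeta)+o(|\zeta|)$, with no remainder for small $\zeta$ if $\Theta$ is a polytope. Since $\alpha<1$ is arbitrary, both forms of \eqref{lead} follow.
\end{proof}

All information about $\psi$ in the leading terms of \eqref{lead} is contained in the affine function and the number $c$. To remove the affine function we use the test functions
\begin{equation}\label{test}
\varphi(y)=\int_{\R^{d-1}}\eta(k)e^{ik\cdot y'-|k|y_d}\,dk,\qquad\eta\in C_c^\infty(\R^{d-1}\setminus\{0\}).
\end{equation}
They are harmonic and decay rapidly, with all derivatives, in $\{y_d\geq0\}$. Every polynomial integrates to zero against $\varphi$ on each plane $\{y_d=\text{const}\}$, because $\eta$ vanishes near $0$.

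If $w$ is $C^2$ on a half-ball and vanishes on its flat part, Green's formula gives, as $\rho\downarrow0$ and for every $j$,
\begin{equation}\label{green}
\int(\partial_dw)(\rho y',0)\varphi(y',0)\,dy'=-\rho\int_{y_d>0}(\Delta w)(\rho y)\varphi(y)\,dy+O(\rho^j).
\end{equation}
Here and below, functions defined near $0$ are multiplied by a fixed cutoff before rescaling. The choice of cutoff only affects the term $O(\rho^j)$.

At a transversal point, $p_0$ and the vectors $\partial_ip(0)$, $i<d$, form a basis. Hence $Mn=M(\xi,0)+sp_0$ for unique $\xi\in\R^{d-1}$ and $s\in\R$. Define
$$
h(y')=c^{-1}H_E(M(y',0)),
$$
and let $\hat h$ be its distributional Fourier transform with kernel $e^{ik\cdot y'}$.

\begin{proposition}\label{p:face}
Let $x_0$ be regular and transversal. Then
\begin{equation}\label{limit}
\lim_{\rho\downarrow0}\rho^{-2}\int\gamma(\rho y')\varphi(y',0)\,dy'=\left\langle\frac{\hat h}{|k|+i\xi\cdot k},\,\eta\right\rangle .
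\end{equation}
If a second model has the same continuation region near $x_0$ and $\tilde c(x_0)>0$, then $E-E$ and $\tilde E-\tilde E$ span the same subspace.
\end{proposition}

\begin{proof}
By \eqref{cauchy}, \eqref{lead}, \eqref{green} and dominated convergence, the limit equals $c^{-1}\int_{y_d>0}H_E(My)\varphi\,dy$. Since $\theta\cdot p_0$ is constant on $E$, the function $c^{-1}H_E(My)$ differs from $h(y'+\xi y_d)$ by a linear function. Shifting $y'$ and integrating over $y_d$ gives \eqref{limit}.

The denominator in \eqref{limit} is smooth and nonzero for $k\neq0$. Thus $\gamma$ determines the support of $\hat h$ away from the origin. We claim that, for $v\in\R^{d-1}$, this support lies in $v^\perp$ if and only if $M(v,0)\perp E-E$.

If $M(v,0)\perp E-E$, then $\partial_vh$ is constant, so $(v\cdot k)\hat h$ is supported at $0$. Conversely, if the support lies in $v^\perp$, then $(v\cdot k)^j\hat h=0$ for some $j$, because $\hat h$ has finite order. Then $s\mapsto h(sv)$ is a polynomial. It is positively homogeneous, so $h(v)+h(-v)=0$. This says that $E$ has zero width in the direction $M(v,0)$, and proves the claim.

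The vectors $M(v,0)=Dp(0)(v,0)$ do not depend on the model, and together with $p_0\in(E-E)^\perp$ they span $\R^d$. Hence $(E-E)^\perp=(\tilde E-\tilde E)^\perp$.
\end{proof}

Proposition \ref{p:face} holds for arbitrary convex sets. It shows that the boundary reveals the directions in which the worst case is not unique. We next compute the boundary when there is one such direction.

Suppose that $E$ is a segment of length $\ell>0$ with unit direction $e=(e_1,\dots,e_d)$, and let $g=e\cdot p$. Then $g(0)=0$, and transversality implies $\nabla'g(0)\neq0$. We choose the normal coordinates so that $\nabla'g(0)=(\lambda,0,\dots,0)$ with $\lambda>0$, and put
\begin{equation}\label{bt}
b=\frac{\ell\lambda}{2c},\qquad t=\frac{\partial_dg(0)+2c\,e_d}{\lambda}.
\end{equation}
Up to linear functions, $c^{-1}H_E(My)=b|y_1+ty_d|$ and $h=b|y_1|$. Also $\xi_1=t$.

We shall use the pointwise boundary Schauder estimate (\citealp{LWZ}, following the interior method of \citealp{Ca89}). Combined with the local $W^{2,q}$ estimate, it reads as follows.

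\begin{itemize}
\item[(S)] Let $\mathcal L$ be a linear elliptic operator of second order with smooth coefficients on a closed half-ball. Let $w\in\bigcap_qW^{2,q}$ vanish on the flat part, and let $\mathcal Lw$ be a polynomial plus $O(|y|^s)$, where $s>0$ is not an integer. Then there is a polynomial $T$ of degree less than $s+2$ such that, for every $q<\infty$, the $W^{2,q}$ norm of $(w-T)(\rho\,\cdot)$ on the unit half-ball is $O(\rho^{s+2})$. In particular $\nabla(w-T)=O(|y|^{s+1})$. The constants and the coefficients of $T$ are controlled by the data.
\end{itemize}

\begin{theorem}[Singularity of the boundary]\label{t:sing}
Let $\Theta$ be a polytope, let $x_0$ be regular and transversal, and let $E(x_0)$ be an edge.
\begin{itemize}
\item[(A)] There is a quadratic form $\gamma_2$ such that, for every $\alpha<1$,
\begin{equation}\label{expansion}
\gamma(x')=A\,x_1^2\log\frac1{|x_1|}+B\,x_1|x_1|+\gamma_2(x')+O(|x'|^{2+\alpha}),
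\end{equation}
where
$$
A=\frac{b}{\pi(1+t^2)}>0,\qquad B=-\frac{bt}{2(1+t^2)} .
$$
\item[(B)] The boundary is not $C^{1,1}$ near $x_0$, and the exercise region is not convex.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(s,\vartheta)$ be polar coordinates in the $(y_1,y_d)$ half-plane and let $\nu(\vartheta)=|\cos\vartheta+t\sin\vartheta|$. Define $\vartheta_0\in(0,\pi)$ by $\cot\vartheta_0=-t$. Then $\nu''+\nu=2\delta_{\vartheta_0}/\sin\vartheta_0$, with $\nu=1$ and $\nu'=t$ at both endpoints. Integrating by parts twice gives
$$
\int_0^\pi\nu\sin3\vartheta\,d\vartheta=\frac1{1+t^2},\qquad\int_0^\pi\nu\cos3\vartheta\,d\vartheta=-\frac t{1+t^2}.
$$
By the first identity, the right side of
$$
f''+9f=2A\sin3\vartheta-b\nu,\qquad f(0)=f(\pi)=0,
$$
is orthogonal to $\sin3\vartheta$, so a solution $f\in C^{2,1}$ exists. Testing with $\cos3\vartheta$ gives $f'(0)+f'(\pi)=2B$. Put
$$
\Pi=-\tfrac13As^3\sin3\vartheta=-A\left(y_1^2y_d-\tfrac13y_d^3\right),\qquad Z=\Pi\log s+s^3f(\vartheta).
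$$
Then $\Delta Z=-b|y_1+ty_d|$ and $Z(y',0)=0$. By \eqref{lead} and (S), applied to $z-Z$,
\begin{equation}\label{zexp}
z=Z+T+z_*,\qquad\|z_*(\rho\,\cdot)\|_{W^{2,q}}=O(\rho^{3+\alpha}).
\end{equation}
The polynomial $T$ is a homogeneous cubic, because $z$ and $Z$ are $o(|y|^2)$. Now
$$
\partial_dZ(y',0)=A\,y_1^2\log\frac1{|y_1|}+B\,y_1|y_1|+\tfrac12\left(f'(0)-f'(\pi)\right)y_1^2,
$$
and (A) follows from \eqref{cauchy}.

Along the first axis $\gamma/x_1^2\to+\infty$, so $\gamma$ is not $C^{1,1}$. For small $x_1\neq0$, the boundary points above $\pm(x_1,0,\dots,0)$ lie in $\Gamma$, while their midpoint lies in $C$. This proves (B).
\end{proof}

Thus the continuation region makes a dent in the exercise region at the states where the payoff is hedged against one ambiguous direction. The two coefficients of the dent give two equations for the unknowns $\ell$ and $c$. These equations are dependent when $e_d=0$, as happens in symmetric problems. The next theorem handles that case by going one order further.

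\begin{theorem}[Identification of an edge]\label{t:local}
Under the assumptions of Theorem \ref{t:sing}, let a second model have the same continuation region near $x_0$, with $\tilde c(x_0)>0$. Assume one of the following:
\begin{itemize}
\item[(i)] $e_d\neq0$, that is, $\sigma(x_0)e$ is not tangent to $\partial C$;
\item[(ii)] $\tilde\Theta$ is a polytope and $(e_1,e_d)\neq(0,0)$. The latter always holds if $d=2$.
\end{itemize}
Then $\tilde E(x_0)$ is a translate of $E(x_0)$, and $\tilde c(x_0)=c(x_0)$.
\end{theorem}

\begin{proof}
By Proposition \ref{p:face}, $\tilde E$ is a segment of positive length parallel to $e$. On $\{k_1>0\}$, the transform of $|y_1|$ is a nonzero measure carried by the first axis. So \eqref{limit} gives $b/(1+it)=\tilde b/(1+i\tilde t)$, whence $\tilde b=b$ and $\tilde t=t$. By \eqref{bt},
$$
\tilde\ell/\tilde c=\ell/c,\qquad(\tilde c-c)e_d=0 .
$$
This settles the case $e_d\neq0$. It remains to show that $\tilde c=c$ when $\tilde\Theta$ is a polytope, $e_d=0$ and $e_1\neq0$.

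Both models then satisfy \eqref{zexp} with the same $Z$ and $\Pi$. Let $L=\log\rho$. For functions $f_\rho$ on the rescaled half-ball, write $f_\rho=O_*(\varepsilon)$ if for every $q<\infty$ there is a $j$ with $\int|f_\rho|^q(1+|y|)^{-j}dy=O(\varepsilon^q)$. Such bounds can be multiplied, by H\"older's inequality. Since $Z(\rho y)=\rho^3(Z(y)+L\Pi(y))$, the estimate \eqref{zexp} at all scales gives $z(\rho y)=O_*(\rho^3|L|)$ and
\begin{align*}
(\nabla z)(\rho y)&=\rho^2L\,\nabla\Pi+O_*(\rho^2),\\
(D^2z)(\rho y)&=\rho\left(L\,D^2\Pi+D^2Z+D^2T\right)+O_*(\rho^{1+\alpha}).
\end{align*}

We expand \eqref{flat} at the point $\rho y$, modulo polynomials in $y$ with coefficients bounded in $\rho$. By Taylor's formula and $\Phi_Q(0)=0$, the term $\Phi$ contributes
$$
\rho^2L\,\Phi_{QQ}(0)[D^2\Pi,D^2Z]+O_*(\rho^2),
$$
and the displayed main term is the same in both models. Near $p_0$ we have $H(P)=\theta_0\cdot P+\frac\ell2|e\cdot P|$, where $\theta_0$ is the midpoint of $E$. The part $\theta_0\cdot P$ is a smooth function of $(y,\nabla z)$ and contributes $O_*(\rho^2)$. Since $\ell/(2c)=b/\lambda$ in both models,
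\begin{equation}\label{diff}
\Delta(z-\tilde z)(\rho y)=\text{polynomial}-\frac b\lambda\left(|e\cdot P|-|e\cdot\tilde P|\right)+O_*(\rho^2).
\end{equation}
From \eqref{P} and $e_d=0$ we obtain
$$
e\cdot P=\rho\lambda(y_1+ty_d)+\rho^2L\left(\lambda t\,\partial_d\Pi-2c\,e_1\partial_1\Pi\right)+O_*(\rho^2),
$$
and the same formula holds for $\tilde P$ with $\tilde c$ in place of $c$.

By \eqref{cauchy}, both $z-\tilde z$ and its normal derivative vanish on the flat boundary. So by \eqref{green}, the integral of \eqref{diff} against $\varphi$ is $O(\rho^j)$ for every $j$. Divide it by $\rho^2L$ and let $\rho\downarrow0$. Dominated convergence and $\partial_1\Pi=-2Ay_1y_d$ give
\begin{equation}\label{second}
(c-\tilde c)\,e_1\int_{y_d>0}\sgn(y_1+ty_d)\,y_1y_d\,\varphi(y)\,dy=0 .
\end{equation}
With $s=y_1+ty_d$, the factor multiplying $\varphi$ is $|s|y_d-ty_d^2\sgn s$. For $k_1>0$ the transforms of $|s|$ and $\sgn s$ are $-2/k_1^2$ and $2i/k_1$. If $\eta$ is supported in $\{k_1>0\}$, the integral in \eqref{second} therefore equals
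$$
-\frac{2(1+3it)}{(1+it)^3}\,(2\pi)^{d-2}\int_0^\infty\frac{\eta(k_1,0,\dots,0)}{k_1^4}\,dk_1 .
$$
This is nonzero for suitable $\eta$, so $\tilde c=c$.
\end{proof}

We now assemble the edges.

\begin{theorem}[Identification of the set of priors]\label{t:global}
Let two models have the same continuation region, and let $\Theta$ be a polytope. Let $\Sigma\subset\partial C$ consist of transversal points that are regular in both models, and suppose that $p/|p|$ maps $\Sigma$ onto the unit sphere.
\begin{itemize}
\item[(A)] Let $\tilde\Theta$ be a polytope. If $d\geq3$, assume also that
\begin{equation}\label{curv}
(\sigma e\cdot\nabla)^2F(x)\neq0\quad\text{whenever }x\in\Sigma,\ e\neq0,\ e\cdot p(x)=0 .
\end{equation}
Then $\tilde\Theta$ is a translate of $\Theta$.
\item[(B)] Let $\tilde\Theta$ be any compact convex set. Assume that, for each edge of $\Theta$, a dense subset of the unit vectors exposing it is attained at points of $\Sigma$ satisfying condition (i) of Theorem \ref{t:local}. Then $\tilde\Theta=\Theta+K$ for some compact convex set $K$.
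\end{itemize}
\end{theorem}

\begin{proof}
(A) In normal coordinates, \eqref{curv} says that $\lambda e_1+e_d\partial_dg(0)\neq0$. So condition (ii) of Theorem \ref{t:local} holds at every point of $\Sigma$ where an edge of either polytope is exposed. Let $\mathcal N$ consist of the origin and all vectors exposing a face of dimension at least two in either polytope. It is a finite union of closed cones of dimension at most $d-2$, so its complement is connected.

A vector outside $\mathcal N$ exposes a vertex or an edge in each polytope. By Theorem \ref{t:local}, used in both orders, the two faces are translates. Hence $\tilde H-H$ is linear near that vector. Its gradient is thus constant off $\mathcal N$, so $\tilde H-H$ is linear on $\R^d$.

(B) By Theorem \ref{t:local} and compactness, every unit vector exposing an edge $E$ of $\Theta$ exposes a face of $\tilde\Theta$ that contains a translate of $E$. This is the usual criterion for a Minkowski summand \citep[Section 3.2]{Sc}. Indeed, along a generic line $H$ is piecewise affine, its breaks correspond to edges, and at each break the slope of $\tilde H$ jumps at least as much as that of $H$. So $\tilde H-H$ is convex along generic lines, and hence convex. Being positively homogeneous, it is a support function.
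\end{proof}

For constant $\sigma$, condition \eqref{curv} says that the level surfaces of $F$ have a definite second fundamental form. The translation in (A) is unavoidable, because replacing $(\Theta,\mu)$ by $(\Theta+v,\mu+\sigma v)$ does not change the priors.

Our last general result determines when ambiguity can be mistaken for discounting.

\begin{theorem}[Ambiguity versus discounting]\label{t:smooth}
Let $\Theta$ be any compact convex set.
\begin{itemize}
\item[(A)] Near a regular transversal point $x_0$, the boundary is smooth if and only if $H$ is smooth near $p(x_0)$.
\item[(B)] In problem \eqref{value}, let $F>0$ and $0\in\Theta$, and let all boundary points be regular and transversal. The following are equivalent:
\begin{itemize}
\item[(a)] $H$ is smooth near $p(\partial C)$;
\item[(b)] for some smooth $\tilde r$ with $\inf\tilde r>0$, the problem without ambiguity with data $\mu,\sigma,F,\tilde r$ has continuation region $C$ and only regular boundary points.
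\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
(A) If $H$ is smooth near $p_0$, then \eqref{flat} is a smooth elliptic equation with zero Dirichlet data. So $z$ is smooth up to the flat boundary. Hence $\gamma$ is smooth, and so is $V$ on $\overline C$ near $x_0$. Transversality is not used here.

Conversely, let $\Sigma\ni x_0$ be a smooth open piece of $\partial C$, consisting of regular transversal points, which $p/|p|$ maps diffeomorphically onto an open subset $O$ of the sphere. Fix $\alpha\in(0,1)$. Since $H$ is Lipschitz, it suffices to show that $H\in C^{j,\alpha}_{loc}(O)$ implies $H\in C^{j+1,\alpha}_{loc}(O)$ for each $j\geq0$.

Under this hypothesis, Schauder theory gives $u=V-F\in C^{j+2,\alpha}$ near $\Sigma$, up to the boundary. So $P=\sigma^T\nabla V$ and $\Omega=P/|P|$ are $C^{j+1,\alpha}$. Fix $\bar x\in\Sigma$. By transversality there is a unique vector $v$ with $\partial_v\Omega(\bar x)=0$ and $v\cdot n(\bar x)=1$, and it depends continuously on $\bar x$. The function $w=\partial_vu$ vanishes on $\Sigma$. Differentiating the equation and using $H(P)=|P|H(\Omega)$, we get
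$$
\tfrac12\tr(aD^2w)=|P|\,\partial_v[H(\Omega)]+(\text{a function of class }C^{j,\alpha}).
$$
If $j=0$, then $|\partial_v[H(\Omega)]|$ is bounded by a constant times $|\partial_v\Omega|=O(|x-\bar x|^\alpha)$. If $j\geq1$, then $\partial_v[H(\Omega)]$ is the product of $\nabla H(\Omega)\in C^{j-1,\alpha}$ and $\partial_v\Omega\in C^{j,\alpha}$, and the second factor vanishes at $\bar x$. In both cases the right side is a polynomial plus $O(|x-\bar x|^{j+\alpha})$.

Flattening $\Sigma$ and applying (S), we find that $\nabla w$ is a polynomial plus $O(|x-\bar x|^{j+1+\alpha})$. On $\Sigma$, \eqref{hess} gives
$$
n\cdot\nabla w=\frac{2c(x)\,(n\cdot v)}{n^Tan},
$$
where $n=n(x)$ is smooth. Therefore $c|_\Sigma$ has a Taylor expansion at $\bar x$ with remainder of order $j+1+\alpha$. The bounds are locally uniform in $\bar x$, so $c|_\Sigma\in C^{j+1,\alpha}_{loc}$. Since $c-H(p)$ is smooth, $H\in C^{j+1,\alpha}_{loc}(O)$.

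(B) If (b) holds, part (A) for the problem without ambiguity shows that $\partial C$ is smooth. Part (A) for the original problem then gives (a).

Assume (a), and let $\mathcal A=\frac12\tr(aD^2)+\mu\cdot\nabla$. In $C$ the function $V$ is $C^2$ and
$$
\mathcal AV/V=r+H(\sigma^T\nabla V)/V\geq r .
$$
It is smooth on $\overline C$ near $\partial C$. By mollification and a partition of unity we find $\tilde V$, smooth on $\overline C$ and equal to $V$ near $\partial C$, such that in $C$
$$
F<\tilde V\leq V+1,\qquad\tilde r:=\mathcal A\tilde V/\tilde V>r/2 .
$$
On $\partial C$ we have $\tilde rF-\mathcal AF=c>0$. Hence $\tilde r$ has a smooth extension with $\tilde r>\max(r/2,\mathcal AF/F)$ on $\Gamma$. Put $\tilde V=F$ on $\Gamma$. Then $\tilde V$ is a bounded $W^{2,q}_{loc}$ solution of $\max\{\mathcal A\tilde V-\tilde r\tilde V,F-\tilde V\}=0$. By the It\^o--Krylov formula it is the value of the problem in (b).
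\end{proof}

In particular, under the assumptions of (B), the Euclidean ball of generators used in \citet{AC21} can always be replaced by a smooth discount rate. The cube of $\kappa$-ignorance cannot be replaced in this way once a component of the exposure vanishes somewhere on the boundary.

\section{Explicit Illustrations}

\subsection{Options on Two Geometric Brownian Motions}

Take two independent geometric Brownian motions with $\Theta=[-\kappa,\kappa]^2$, as in \citet{AC19}, and a general payoff. Use the logarithmic prices divided by their volatilities as coordinates, so that $\sigma=I$ and $p=(F_1,F_2)$ is the gradient of $F$.

Let $x_0$ be a regular point with $F_1(x_0)=0\neq F_2(x_0)$, at which the tangential derivative $\lambda$ of $F_1$ is nonzero. Orient the tangent so that $\lambda>0$, and let $n=(n_1,n_2)$ be the unit normal into $C$. Theorem \ref{t:sing} applies with $\ell=2\kappa$. If $n_1\neq0$, solving \eqref{bt} gives
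$$
\kappa=\frac{\pi A(1+t^2)\left(\lambda t-\partial_nF_1(x_0)\right)}{2\lambda n_1},\qquad t=-\frac{2B}{\pi A}.
$$
Neither the drifts, the discount rate nor the utility function appear in this formula. If $n_1=0$, then $\kappa$ is still determined, by Theorem \ref{t:local}(ii).

The coefficients can be approximated from the heights of four boundary points over the tangent line. With $\gamma_\pm(s)=(\gamma(s)\pm\gamma(-s))/(2s^2)$ and $s\downarrow0$, expansion \eqref{expansion} gives
$$
A=\frac{\gamma_+(s)-\gamma_+(2s)}{\log2}+O(s^\alpha),\qquad B=\gamma_-(s)+O(s^\alpha).
$$

\subsection{Floor Option}

For a payoff that is positively homogeneous in prices, the exercise boundary consists of rays and $p/|p|$ is constant along each of them. No point is transversal, which explains why the singularity is absent from the homogeneous examples.

The floor option $\max(X,Y)$ of \citet[Section 4.2]{AC19} shows that transversality cannot simply be omitted. Its two exercise rays are regular and straight, although an edge of the square is exposed along each. The payoff is increasing, so the policy is that of a decision maker without ambiguity who believes in the drifts $\mu_X-\kappa\sigma_X$ and $\mu_Y-\kappa\sigma_Y$. If $\sigma_X=\sigma_Y$, homogeneity shows that it is also the policy for the original drifts and the discount rate $r+\kappa\sigma_X$. Here ambiguity, pessimism and impatience cannot be distinguished.

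\subsection{Target Option}

We finally give a payoff for which all hypotheses on the boundary can be proved. Let $\sigma=I$, which covers any known constant volatility matrix after a linear change of the state. Let $\mu$ and $r$ be constant. The problem then depends only on $r$ and $K=\Theta-\mu$, and $-K$ is the set of possible drifts.

\begin{theorem}\label{t:target}
Let $R,r_0>0$, and let $m\geq4$ be an even integer with
$$
m>2R\sqrt d,\qquad 2m(m-2)r_0>R^2 .
$$
Let $F(x)=\exp(-|x|^m)$. Consider all $r\geq r_0$ and all nonempty compact convex $K\subset\{|\theta|\leq R\}$.
\begin{itemize}
\item[(A)] The exercise region $\Gamma$ is a compact star-shaped neighborhood of the origin, and every boundary point is regular and transversal.
\item[(B)] The boundary is smooth if and only if $H_K$ is smooth on $\R^d\setminus\{0\}$. If $K$ is a polytope other than a point, then $\Gamma$ is not convex.
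\item[(C)] The map $(K,r)\mapsto\Gamma$ is injective on the pairs in which $K$ is a polytope with nonempty interior.
\end{itemize}
\end{theorem}

\begin{proof}
(A) Put $f=|x|^m$, $Y=-\log V$, $u=f-Y\geq0$ and $G(\zeta)=r+H_K(-\zeta)-\frac12|\zeta|^2$. Since $V\leq1$, we have $Y\geq0$ and $u(0)=0$. Equation \eqref{bellman} becomes
$$
\min\{\tfrac12\Delta Y+G(\nabla Y),\,f-Y\}=0,
$$
and $c/F=\frac12\Delta f+G(\nabla f)$. Hence, for a locally bounded vector field $\beta_0$,
\begin{equation}\label{lin}
\tfrac12\Delta u+\beta_0\cdot\nabla u=(c/F)\mathbf{1}_C .
\end{equation}
If $u$ vanished at a point of $\{c<0\}$, it would vanish nearby by the strong maximum principle, and \eqref{bellman} would give $c\geq0$ there. So $\{c<0\}\subset C$. As $c<0$ for large $|x|$, the set $\Gamma$ is compact.

\emph{Step 1: scaling.} Let $\delta=(m-2)r-R^2/(2m)>0$. For all $\zeta$,
\begin{equation}\label{gap}
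-(m-2)r+H_K(-\zeta)-\tfrac m2|\zeta|^2\leq-\delta .
\end{equation}
The derivative of $s\mapsto s^{2-m}G(s^{m-1}\zeta)$ is $s^{1-m}$ times the left side of \eqref{gap} evaluated at $s^{m-1}\zeta$, so it is negative. It follows that, for $0<s<1$, the function $Y_s(x)=s^mY(x/s)$ satisfies $\frac12\Delta Y_s+G(\nabla Y_s)\geq0$ and $0\leq Y_s\leq f$. The minimality of $V$ gives $Y_s\leq Y$. Differentiating at $s=1$, we get
$$
w:=mY-x\cdot\nabla Y=x\cdot\nabla u-mu\geq0 .
$$

\emph{Step 2: the boundary is Lipschitz.} Choose a measurable $\theta(x)\in K$ maximizing $-\theta\cdot\nabla Y(x)$, and let $\mathcal L=\frac12\Delta-(\theta+\nabla Y)\cdot\nabla$. In $C$ we have $Y\in W^{3,q}_{loc}$. The locally Lipschitz function $H_K(-\nabla Y)$ is touched from below at $x$ by $-\theta(x)\cdot\nabla Y$, so its gradient is $-D^2Y\theta$ almost everywhere. Differentiating the equation therefore gives, in $C$,
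$$
\mathcal L\,\partial_iY=0,\qquad\mathcal Lw=-(m-2)r+H_K(-\nabla Y)-\tfrac m2|\nabla Y|^2\leq-\delta .
$$
In particular $w>0$ in $C$.

Let $\mathcal B$ be an open ball containing $\Gamma$. For unit vectors $v$, the function $\mathcal L\partial_vu=\mathcal L\partial_vf$ is bounded on $C\cap\mathcal B$. Both $w$ and $\partial_vu$ vanish on $\partial C$, and $w$ has a positive minimum on $\partial\mathcal B$. For small $\varepsilon>0$, the maximum principle gives $w\geq\varepsilon\partial_vu$ for all such $v$. Thus
$$
x\cdot\nabla u\geq\varepsilon|\nabla u|\quad\text{in }\mathcal B .
$$
This forces $u=0$ near the origin, and shows that $\Gamma$ is star-shaped. Near $x_0\in\partial C$, it also shows that $u$ is nondecreasing in every direction $v$ with $|v-x_0|<\varepsilon/2$. So $C$ is locally the region above a Lipschitz graph in the radial direction.

\emph{Step 3: delay is strictly costly.} Suppose that $c(x_0)=0$ at some $x_0\in\partial C$. Since $c$ is locally Lipschitz, Harnack's inequality for \eqref{lin} gives $u(x_0+y)=O(|y|^3)$. On the other hand,
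$$
\frac{c}{F|\nabla f|}=H_K\Big(-\frac x{|x|}\Big)-J(|x|),\qquad J(s)=\frac m2s^{m-1}-\frac{m+d-2}{2s}-\frac rms^{1-m}.
$$
Here $sJ'(s)\geq m/2$ for all $s>0$, and $H_K$ is $R$-Lipschitz. Split $y$ into its component $y_\parallel$ along $x_0/|x_0|$ and its orthogonal part $y_\perp$. At $x_0+y$ the displayed quantity is at most
$$
\left(R|y_\perp|-\tfrac m2y_\parallel\right)/|x_0|+o(|y|).
$$
Since $m>2R\sqrt d$, we have $c<0$, and hence $u>0$, for small $y\neq0$ in the cone $y_\parallel\geq|y_\perp|/\sqrt d$.

The function $\chi=y_\parallel^2-|y_\perp|^2/d$ vanishes on the side of this cone, and $\frac12\Delta\chi=1/d$. So it is a subsolution for the operator in \eqref{lin} near the vertex, while $u$ is a supersolution in the cone. Comparison on a truncated cone shows that $u$ dominates a positive multiple of $\chi$. This contradicts the cubic bound.

All boundary points are therefore regular. By Step 2 the radial direction is never tangent to $\partial C$. Since $p/|p|=-x/|x|$, all boundary points are transversal, and every direction is attained.

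(B) This follows from (A) and Theorems \ref{t:smooth}(A) and \ref{t:sing}(B).

(C) Let $(K,r)$ and $(\tilde K,\tilde r)$ have the same exercise region, and regard them as models with $\Theta=K$ and $\tilde\Theta=\tilde K$. Condition \eqref{curv} holds because $F$ is radial with nonzero derivative. By Theorem \ref{t:global}(A), $\tilde K=K+v$ for some $v$. By Theorem \ref{t:local}, at every boundary point where an edge is exposed,
$$
0=\tilde c-c=v\cdot\nabla F+(\tilde r-r)F .
$$
The closure of the set of directions exposing edges contains all facet normals of $K$, and these positively span $\R^d$. If $v\neq0$, then $v\cdot\nabla F$ takes both signs at these points, whereas $(\tilde r-r)F$ does not. Hence $v=0$ and $\tilde r=r$.
\end{proof}

For $K=\{0\}$ the exercise region of the target option is a ball. Any amount of $\kappa$-ignorance within the stated bounds makes it nonconvex. Its shape then determines $\kappa$, all $d$ drifts and the discount rate.

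\section{Conclusions}

In the homogeneous problems solved so far, ambiguity can look exactly like a change of drift or of the discount rate. We showed that this fails at regular transversal boundary points. There the boundary is smooth exactly when the support function of the set of generators is, and each exposed edge of a polytope leaves an explicit logarithmic singularity. Under the hypotheses of Theorem \ref{t:global}, these singularities determine the polytope up to translation, with no knowledge of the drift, the discount rate or the utility function.

Several questions remain. We took the volatility as known. We assumed regularity and transversality in the general theorems and proved both along the whole boundary only for the target option. We also do not know whether one boundary determines a set with smooth support function when the discount rate is a known constant and the drift is constant. Finally, the formulas in Section 4.1 use exact boundary points, and their statistical behavior under noisy observations has not been studied here.

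\end{document}
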